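\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}[section]
\newcommand{\dd}{\,\mathrm d}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\MD}{\mathsf D}
\newcommand{\bN}{\mathbf N}
\allowdisplaybreaks

\begin{document}

\title{\Large\bfseries Stochastic Riccati equations with jumps and Lipschitz path-dependent coefficients: Solution at almost the Monte Carlo rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We determine the complexity exponent of the matrix-valued stochastic Riccati equation with jumps (SRE-J) of indefinite linear-quadratic control. The noise consists of a one-dimensional Brownian motion and a Poisson random measure of finite intensity, and the cost functional is uniformly convex. The coefficients are bounded functionals of the whole history. They are Lipschitz in the Brownian path and have a modulus of square-root type in time and in the jump times. For every $\kappa>0$, we construct a randomized algorithm that evaluates the maximal solution with root mean square error $\varepsilon$ at cost $O(\varepsilon^{-2-\kappa})$, including the cost of discretizing paths. The exponent $2$ cannot be lowered, even when the equation is linear. The algorithm also yields an $\varepsilon$-optimal feedback. The implied constants depend on the state and control dimensions, but no Markovian structure or short horizon is required. The method applies more generally to a class of path-dependent systems of backward stochastic differential equations whose generators are smooth and nonlinear in the martingale integrand.

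\section{Introduction}

\subsection{Problem formulation}

Let $W$ be a one-dimensional standard Brownian motion. Let $N$ be an independent Poisson random measure on $[0,T]\times Z$ with intensity $\mathrm dt\,\lambda(\mathrm dz)$, where $\lambda(Z)<\infty$, and let $\widetilde N$ be its compensated version. We write $\mathbb F=\{\mathcal F_t\}$ for their augmented filtration and $\EE_t$ for conditional expectation. A square-integrable predictable control $u$ with values in $\RR^m$ drives the $\RR^n$-valued state
\begin{equation}\label{state}
\mathrm dX=(AX_-+Bu)\dd s+(CX_-+Du)\dd W+\int_Z(EX_-+Fu)\,\widetilde N(\mathrm ds,\mathrm dz),\qquad X(t)=x_0 .
\end{equation}
Its conditional cost is
\[
\widehat J(t,x_0;u)=\EE_t\Big[\langle GX(T),X(T)\rangle+\int_t^T\big(\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\big)\dd s\Big],
\]
and $J(x_0;u):=\widehat J(0,x_0;u)$. All coefficients are bounded and random. The matrices $G,Q,R$ are symmetric and may be indefinite. The associated \emph{stochastic Riccati equation with jumps} (SRE-J) is
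\begin{equation}\label{SREJ}
\begin{aligned}
\mathrm dP={}&-\Big(A^\top P_-+P_-A+Q+C^\top P_-C+C^\top\Lambda+\Lambda C-\widehat S^\top\widehat R^{-1}\widehat S\\
&\qquad+\int_Z\big[\zeta E+E^\top\zeta+E^\top(P_-+\zeta)E\big]\lambda(\mathrm dz)\Big)\dd s
+\Lambda\dd W+\int_Z\zeta\,\widetilde N(\mathrm ds,\mathrm dz),
\end{aligned}
\end{equation}
with $P(T)=G$, where
\begin{align*}
\widehat S&=B^\top P_-+D^\top\Lambda+D^\top P_-C+S+\int_ZF^\top\big[\zeta+(P_-+\zeta)E\big]\lambda(\mathrm dz),\\
\widehat R&=R+D^\top P_-D+\int_ZF^\top(P_-+\zeta)F\,\lambda(\mathrm dz).
\end{align*}
If the cost is uniformly convex, the maximal solution of \eqref{SREJ} gives the optimal value $\langle P(0)x_0,x_0\rangle$ and the optimal gain $\Theta=-\widehat R^{-1}\widehat S$. We study how to compute these objects.

\smallskip
\textbf{Problem (C):} Given $\varepsilon>0$ and a subroutine that evaluates the coefficients on a chosen history, compute $P(t)$ with root mean square error $\varepsilon$ at the least possible cost, and construct an $\varepsilon$-optimal feedback.

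\subsection{Background and motivating examples}

The Riccati equation with random coefficients goes back to Bismut~\cite{Bismut}. Tang~\cite{Tang} proved its solvability for Brownian noise under the standard positivity condition, and Zhang, Dong, and Meng~\cite{ZDM} included jumps. Sun, Xiong, and Yong~\cite{SXY} replaced positivity by uniform convexity in the Brownian case. Ding, Wen, Xiong, and Zhang~\cite{DWXZ} then solved \eqref{SREJ} under uniform convexity by constructing $P$ from the stochastic value flow. They also showed that a jump can make the optimal fundamental matrix singular, so that $P$ cannot in general be recovered by inverting it.

These theorems do not say how to evaluate the feedback. With deterministic coefficients, \eqref{SREJ} is an ordinary differential equation. With path-dependent coefficients, it is a nonlinear system on an infinite-dimensional space, and a full scenario tree grows exponentially with the number of time steps. Regression schemes~\cite{GLW} and chaos expansions~\cite{BL} for backward stochastic differential equations (BSDEs) require good finite-dimensional approximations of functions on that space. Branching methods cover certain path-dependent generators that do not involve the martingale integrand~\cite{HTT}. Multilevel Picard methods attain the cost $O(\varepsilon^{-2-\kappa})$ for semilinear heat equations~\cite{HJKNW}, also with gradient-dependent nonlinearities~\cite{HJK}. Their treatment of the gradient uses the Markov property. This leaves two questions.

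\smallskip
\textbf{(Q1)} \emph{Can the SRE-J with path-dependent coefficients be solved at a cost polynomial in $1/\varepsilon$?}

\smallskip
\textbf{(Q2)} \emph{If so, must the exponent exceed the exponent $2$ of an ordinary expectation?}

\smallskip
Both questions already arise for a scalar state.

\begin{exam}[An indefinite problem on path space]
Let $n=m=1$ and let $Z$ be one point with $\lambda(Z)=1$. Take $A=B=C=Q=S=0$, $D=F=1$, and $E=R=-1$. Fix arbitrary nonempty sets $\mathcal K_0,\mathcal K_1,\dots$ of continuous paths. On the event that $j$ jumps occur, put
\[
G=2+\min\{2,\operatorname{dist}(W,\mathcal K_j)\},
\]
with the distance taken in the uniform norm. Then
\[
J(0;u)\ge2\EE X(T)^2-\EE\int_0^Tu^2\dd s\ge\EE\int_0^Tu^2\dd s,
\]
so the cost is uniformly convex. The SRE-J reads
\[
\mathrm dP=\Big(\frac{(\Lambda-P_-)^2}{2P_-+\zeta-1}-P_-+\zeta\Big)\dd s+\Lambda\dd W+\zeta\dd\widetilde N,\qquad P(T)=G .
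\]
No finite-dimensional Markovian state is available in general. Our bounds hold uniformly over all choices of the sets $\mathcal K_j$.
\end{exam}

\begin{exam}[Concentration of $\Lambda$ in time]\label{ex:conc}
Let $n=m=1$, $R=1$, and $G=\sin(W(a+h)-W(a))$, where $0<a<a+h<T$. Let all other coefficients vanish. Then $P(t)=\EE_tG$ and
\[
\Lambda(s)=e^{-(a+h-s)/2}\cos\big(W(s)-W(a)\big)\mathbf 1_{(a,a+h]}(s).
\]
The Markovian formula $\Lambda(t)=\EE_t[G\,(W(T)-W(t))]/(T-t)$ fails: for $t<a$, its right-hand side is $he^{-h/2}/(T-t)$. Moreover, $\Lambda$ is of order one on an interval of arbitrary length and position, although the Lipschitz constant of $G$ is at most $2$.
\end{exam}

Example~\ref{ex:conc} points to two obstacles.
\begin{itemize}
\item One has to recover $\Lambda$ from increments of $P$ over short intervals. On an interval of length $h$, this multiplies errors by $h^{-1/2}$. A direct Picard scheme pays this factor at every iteration.
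\item The variation of $\Lambda$ is controlled only in mean square over time. The generator is quadratic in $\Lambda$, so sampling the contribution of this variation at a random time can have a large relative variance.
\end{itemize}

\subsection{Main results}

We assume uniform convexity and the regularity condition \ref{H1} of Section~\ref{sec:prelim}. That condition requires bounded coefficients that are Lipschitz in the Brownian path for the uniform norm and have a modulus of square-root type in time and in the jump times. An evaluation of the coefficients is charged the length of the discretized history. Under these assumptions, the following statements hold for every $\kappa>0$.

\begin{enumerate}[label=(\roman*)]
\item The maximal solution $P(t)$ can be computed with root mean square error $\varepsilon$ at expected cost $O(\varepsilon^{-2-\kappa})$; see Theorem~\ref{thm:main}(i). This answers \textbf{(Q1)}. The horizon, the convexity constant, and the dimensions $n,m$ affect the implied constant but not the exponent.
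\item No randomized algorithm achieves an exponent below $2$ on this class; see Proposition~\ref{prop:lower}. Together with (i), this answers \textbf{(Q2)}: the exponent is exactly $2$.
\item An $\varepsilon$-optimal randomized linear feedback can be run with $O(\varepsilon^{-1-\kappa})$ updates of the gain, each of expected cost $O(\varepsilon^{-2-\kappa})$; see Theorem~\ref{thm:main}(ii).
\item The bound in (i) holds for a class of path-dependent BSDE systems, in any fixed Brownian dimension, with data of the same regularity and a generator that is bounded together with its first two derivatives; see Theorem~\ref{thm:abstract}.
\end{enumerate}

The proof first uses the value flow to bound $\Lambda$, which permits a smooth truncation of the generator. We then expand the time integral of the generator over dyadic scales. The conditional time averages of $\Lambda$ form a martingale \emph{in the scale}, so each correction is of second order. This offsets the factor $h^{-1/2}$ up to logarithms, and thresholding deals with concentration in time. Finally, Bessel's inequality shows that the bias of our estimators is amplified less than their noise. The resulting geometric gain makes the scales summable.

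\subsection{Recent related work}

Ma, Liu, and Meng~\cite{MLM} extend the solvability theory to recursive costs. On the computational side, Huang, Shao, Wang, and Zhang~\cite{HSWZ} study a two-sided monotone iteration for extended stochastic Riccati equations and implement it with a deep BSDE solver. Le\~ao, Ohashi, Scotti, and da Silva~\cite{LOSS} develop learning schemes for non-Markovian control. The preprint~\cite{RLP} proves polynomial dependence on the dimension for gradient-dependent semilinear heat equations. Our question is different: the dimensions $n,m$ are fixed, and the data depend on an entire path. To our knowledge, no polynomial bound was previously known for this class of Riccati equations, even without jumps and under the standard condition.

Several ingredients are borrowed. Multilevel sampling is due to Heinrich~\cite{Heinrich} and Giles~\cite{Giles}, and its recursive use is the idea of the multilevel Picard method~\cite{HJKNW,HJK}. The cancellation of first-order terms is related to antithetic nested simulation~\cite{GilesActa}. Lemma~\ref{lem:reg} is a variant of the $L^2$-regularity theorem of Zhang~\cite{Zhang}. Bounds on the martingale integrand for Lipschitz data appear in~\cite{CN}. We also use the median device~\cite{NY} and soft thresholding~\cite{DJ}. The lower bound is the classical argument for Monte Carlo quadrature, which was developed on path space in~\cite{CDMR}. Our contribution is the upper bound.

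\subsection{Organization}

Section~\ref{sec:prelim} states the assumptions, the cost model, and the quoted results. Section~\ref{sec:flow} reduces the SRE-J to a Brownian system, and Section~\ref{sec:dyadic} derives the dyadic expansion. Section~\ref{sec:alg} constructs the algorithm and the feedback. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} discusses limitations.

\section{Notation and Preliminaries}\label{sec:prelim}

We use Euclidean and Frobenius norms, and $\|w\|_s=\sup_{r\le s}|w(r)|$. Write $\lambda=\lambda(Z)\pi$ with $\pi$ a probability measure. We work on the canonical space of $(W,N)$. For $k$ in the Cameron--Martin space $\mathbb H$, the map $\theta_k$ replaces $W$ by $W+k$.

A \emph{jump history} is a finite list $\nu=((\tau_1,z_1),\dots,(\tau_j,z_j))$ with $0\le\tau_1\le\dots\le\tau_j\le T$. Set $|\nu|=j$ and $\tau(\nu)=\tau_j$, with $\tau(\varnothing)=0$. The symbol $\oplus$ denotes concatenation, and $\bN_t$ is the history of $N$ on $[0,t]$. For a continuous path $w$ and $s\le r$, put
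\[
\omega(s,r;w)=\sqrt{r-s}+\sup_{s\le u\le r}|w(u)-w(s)|.
\]

\begin{defn}
A measurable function $\varphi(s,w,\nu)$, defined for $\tau(\nu)\le s\le T$, is \emph{$L$-regular} if $|\varphi|\le L$ and, whenever the terms are defined,
\begin{enumerate}[label=(\alph*)]
\item $|\varphi(s,w,\nu)-\varphi(s,w',\nu)|\le L\|w-w'\|_s$;
\item $|\varphi(r,w,\nu)-\varphi(s,w,\nu)|\le L\,\omega(s,r;w)$;
\item $|\varphi(u,w,\nu)-\varphi(u,w,\nu')|\le L\,\omega(s,r;w)$ if the history $\nu'$ arises from $\nu$ by moving one jump time from $s$ to $r$, without changing the order.
\end{enumerate}
For a terminal functional, the time argument is $T$ and (b) is omitted.
\end{defn}

Examples include bounded Lipschitz functions of the current value, running maximum, and running integral of $w$, and of its value at the first jump. No continuity in the marks is required. We make the following assumptions.

\begin{enumerate}[label=\bfseries(H\arabic*)]
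\item\label{H1} Each of $A,B,C,D,E(\cdot,z),F(\cdot,z),Q,S,R$ has the form $\varphi(s,W,\bN_{s-})$, and $G$ has the form $\varphi(W,\bN_T)$, with $\varphi$ an $L$-regular function. The functions defining $E,F$ are jointly measurable in all arguments.
\item\label{H2} For every control $u$, $J(0;u)\ge\delta\,\EE\int_0^T|u|^2\dd s$.
\end{enumerate}

Fix $n,m,T,\lambda$, $\delta>0$, and $L\ge1\vee\delta\sqrt m$. Let $\mathcal C$ be the class of data satisfying \ref{H1}--\ref{H2}. The letter $K$ denotes constants depending only on $n,m,T,L,\delta,\lambda(Z)$ and on the exponents fixed in a statement.

\smallskip
\noindent\textbf{Cost model.} We use the real-number model. An arithmetic operation, a comparison, an integer part, an elementary function, or a draw from the uniform law, the normal law, or $\pi$ costs one unit. So does reading the observed Brownian path at one past time. The coefficients may be evaluated at $(s,w,\nu,z)$ when $w$ is polygonal, at a cost equal to the number of vertices of $w$ plus $|\nu|$. An algorithm knows the parameters of $\mathcal C$ and accesses the data only through such evaluations.

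\smallskip
We take the following facts from~\cite[Lemma~4.1, Theorem~5.2, Corollary~5.7, and the proof of Lemma~5.10]{DWXZ}.

\begin{prop}\label{prop:source}
For bounded coefficients satisfying \ref{H2}, equation \eqref{SREJ} has a solution with $P$ bounded and c\`adl\`ag, $\Lambda$ square-integrable, $|\zeta|\le2\|P\|_\infty$, and $\widehat R\ge\delta I_m$. It is maximal among strongly regular solutions. For every $t$ and $x_0$,
\[
\widehat J(t,0;u)\ge\delta\,\EE_t\int_t^T|u|^2\dd s,\qquad
\langle P(t)x_0,x_0\rangle=\operatorname*{ess\,inf}_u\widehat J(t,x_0;u),
\]
and the essential infimum is attained. Moreover,
\begin{equation}\label{square}
J(x_0;u)=\langle P(0)x_0,x_0\rangle+\EE\int_0^T\big|\widehat R^{1/2}(u-\Theta X_-)\big|^2\dd s .
\end{equation}
\end{prop}

Throughout, $(P,\Lambda,\zeta)$ denotes this solution. The next lemma collects standard facts for a Brownian filtration of any finite dimension. We write $\MD_\alpha$ for the Malliavin derivative at time $\alpha$, and $\MD_k=\int_0^T\dot k(\alpha)\cdot\MD_\alpha\dd\alpha$.

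\begin{lem}\label{lem:std}
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $(y,q)$ be a square-integrable solution of $y(s)=\eta+\int_s^T\phi\dd u-\int_s^Tq\dd W$ on $[t,T]$, where $|\phi|\le K(|q|+|\psi|)$. Then
\[
|y(t)|^2+\EE_t\int_t^T|q|^2\dd s\le K\,\EE_t\Big[|\eta|^2+\int_t^T|\psi|^2\dd s\Big].
\]
\item If $\eta$ is bounded and $|\eta\circ\theta_k-\eta|\le K\|k\|_T$ a.s.\ for every $k\in\mathbb H$, then $\eta\in\mathbb D^{1,2}$ and $|\MD_k\eta|\le K\|k\|_T$. In particular, $\MD_\alpha\eta$ is bounded.
\item Let $f$ be bounded and $C^2$ with bounded derivatives. Let $\eta$ and the adapted process $U$ be bounded, with bounded Malliavin derivatives. Then the solution of the BSDE with terminal value $\eta$ and generator $f(q,U)$ is Malliavin differentiable. For a.e.\ $\alpha$, the pair $(\MD_\alpha y,\MD_\alpha q)$ vanishes before $\alpha$ and solves the formally differentiated equation on $[\alpha,T]$. Moreover, $q(\alpha)=\MD_\alpha y(\alpha)$.
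\end{enumerate}
\end{lem}

Part (i) follows from It\^o's formula for $e^{K s}|y(s)|^2$. Part (ii) is Rademacher's theorem on Wiener space~\cite{ES}, combined with $\|k\|_T\le\|\dot k\|_{L^1}$. Part (iii) is a special case of~\cite[Proposition~5.3]{EPQ}.

\section{Stochastic Value Flow and Reduction to a Brownian System}\label{sec:flow}

\subsection{Boundedness of the martingale integrand}

\begin{prop}\label{prop:bounded}
Under \ref{H1}--\ref{H2}, there is a constant $K_0$, uniform over $\mathcal C$, such that $|P|$, $|P_-+\zeta|$, and $|\Lambda|$ are at most $K_0$ almost everywhere.
\end{prop}

\begin{proof}
\emph{Step 1: the optimal control.} Put $[u]_t^2=\EE_t\int_t^T|u|^2\dd s$. Proposition~\ref{prop:source} and the conditional estimates for \eqref{state} give
\[
\widehat J(t,x_0;u)\ge\delta[u]_t^2-K|x_0|[u]_t-K|x_0|^2,\qquad \widehat J(t,x_0;0)\le K|x_0|^2 .
\]
Hence the optimal control satisfies $[u^*]_t\le K|x_0|$, and $|P|\le K$. It follows that $|\zeta|\le K$.

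\emph{Step 2: Lipschitz dependence on the past.} Let $k\in\mathbb H$ be constant on $[t,T]$. The shift $\theta_k$ preserves null sets and the noise increments after $t$, and it commutes with $\EE_t$. Thus $\tilde u=u^*\circ\theta_k$ is admissible and $[\tilde u]_t\le K|x_0|$.

For the shifted coefficients, the conditional cost of $\tilde u$ is $\langle P(t)x_0,x_0\rangle\circ\theta_k$. These coefficients differ from the original ones by at most $L\|k\|_T$. The stability estimate for \eqref{state} therefore yields
\[
\langle P(t)x_0,x_0\rangle\le\widehat J(t,x_0;\tilde u)\le\langle P(t)x_0,x_0\rangle\circ\theta_k+K\|k\|_T|x_0|^2 .
\]
Using also $-k$, we obtain $|P(t)\circ\theta_k-P(t)|\le K\|k\|_T$.

\emph{Step 3: the bound on $\Lambda$.} Take $\dot k=\gamma\mathbf 1_{[s,t]}$ in the Cameron--Martin formula and differentiate at $\gamma=0$. Step~2 gives
\[
\big|\EE_s[P(t)(W(t)-W(s))]\big|\le K(t-s).
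\]
Denote the drift of \eqref{SREJ} by $-\phi$. The matrix $\widehat S^\top\widehat R^{-1}\widehat S$ is nonnegative, and the other terms of $\phi$ are square-integrable. Taking the trace of the integrated equation shows that $\int_0^T|\phi|\dd s\in L^2$. Furthermore,
\[
\EE_s\int_s^t\Lambda\dd u=\EE_s\Big[\Big(P(t)+\int_s^t\phi\dd u\Big)(W(t)-W(s))\Big].
\]
Let $\Lambda_h$ be the orthogonal projection of $\Lambda$ onto the adapted step processes on a dyadic grid of mesh $h$. The last two displays imply
\[
\EE\int_0^T(|\Lambda_h|-K)_+\dd s\le\EE\Big[\max_j|W((j+1)h)-W(jh)|\int_0^T|\phi|\dd s\Big]\longrightarrow0 .
\]
Since $\Lambda_h\to\Lambda$ in $L^2$, we conclude that $|\Lambda|\le K$.
\end{proof}

\subsection{A system indexed by jump histories}

For the system introduced now, $W$ may have any finite dimension $d$, and $\EE_t$ refers to the Brownian filtration. For each jump history $\nu$, consider on $[\tau(\nu),T]$
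\begin{equation}\label{system}
\left\{\begin{aligned}
Y^\nu(t)&=\xi(W,\nu)+\int_t^Tf(V^\nu(s))\dd s-\int_t^T\Lambda^\nu(s)\dd W(s),\qquad V^\nu=(\Lambda^\nu,U^\nu),\\
U^\nu(s)&=\int_Zg\big(s,W,\nu,z,Y^\nu(s),Y^{\nu\oplus(s,z)}(s)\big)\,\pi(\mathrm dz).
\end{aligned}\right.
\end{equation}
All processes take values in fixed Euclidean spaces. We assume:

\begin{enumerate}[label=\bfseries(H3)]
\item\label{H3} The function $f$ is $C^2$, and $f,f',f''$ are bounded by $L$. The functions $\xi$ and $g(\cdot,\cdot,\cdot,z,y,y')$ are $L$-regular. The function $g$ is jointly measurable and $L$-Lipschitz in $(y,y')$.
\end{enumerate}
In statements about \eqref{system}, $K$ depends on $L$, $T$, the dimensions, and the fixed exponents, but not on $\nu$.

\begin{lem}\label{lem:system}
Under \ref{H3}, system \eqref{system} has a unique solution with $|Y^\nu|\le L(1+T)$ and square-integrable integrands. For $k\in\mathbb H$ and $\tau(\nu)\le s<r\le T$,
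\begin{equation}\label{stab}
|Y^\nu(s)\circ\theta_k-Y^\nu(s)|\le K\|k\|_T,\qquad
|Y^{\nu\oplus(r,z)}(r)-Y^{\nu\oplus(s,z)}(r)|\le K\omega(s,r;W).
\end{equation}
\end{lem}

\begin{proof}
Insert a bounded family into the second line of \eqref{system}, and solve the Lipschitz BSDEs in the first line. The solutions have versions that are jointly measurable in $\nu$~\cite{SY}.

Let $\Phi(t)$ be the squared uniform distance between two input families over all histories and all times $u\ge t$. By Lemma~\ref{lem:std}(i), the corresponding distance between the outputs is at most $K\int_t^T\Phi(u)\dd u$. Iteration gives existence and uniqueness. The bound on $Y^\nu$ follows from the bounds on $\xi$ and $f$.

Next consider two systems indexed by all continuations of a history after time $r$. Suppose that their data differ by at most an $\mathcal F_r$-measurable variable $a$ that is bounded away from zero. Define $\Phi$ as above, with the differences of the solutions divided by $a$. Lemma~\ref{lem:std}(i) gives $\Phi(t)\le K+K\int_t^T\Phi(u)\dd u$ for $t\ge r$. Hence the solutions differ by at most $Ka$.

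The second estimate in \eqref{stab} follows with $a=L\omega(s,r;W)$. For the first, replace $k$ by $k(\cdot\wedge s)$ and compare the original and shifted systems after time $s$.
\end{proof}

We now put the SRE-J into this form, with $d=1$ and $\xi=G$. For symmetric matrices $y,y'$ of norm at most $K_0$, let $g=(C,D,\mathsf Q,\mathsf S,\mathsf R)$, where
\begin{align*}
\mathsf Q&=Q+A^\top y+yA+C^\top yC+\lambda(Z)\big[(I_n+E)^\top y'(I_n+E)-y-yE-E^\top y\big],\\
\mathsf S&=S+B^\top y+D^\top yC+\lambda(Z)F^\top\big[y'(I_n+E)-y\big],\\
\mathsf R&=R+D^\top yD+\lambda(Z)F^\top y'F .
\end{align*}
For general $y,y'$, first project them onto the ball of radius $K_0$. As functions of the free variable $v=(\Lambda,C,D,\mathsf Q,\mathsf S,\mathsf R)$, define
\begin{equation}\label{fdef}
\begin{aligned}
f(v)&=\psi(v)\big[\mathsf Q+C^\top\Lambda+\Lambda C-(\mathsf S+D^\top\Lambda)^\top\mathsf R^{-1}(\mathsf S+D^\top\Lambda)\big],\\
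\vartheta(v)&=-\psi(v)\,\mathsf R^{-1}(\mathsf S+D^\top\Lambda).
\end{aligned}
\end{equation}
Here $\psi$ is a product of piecewise polynomial $C^2$ cutoffs of $|v|^2$ and $\det\mathsf R$. It has compact support and vanishes when $\det\mathsf R\le\delta^m/2$. It equals one when $\det\mathsf R\ge\delta^m$ and $|v|\le K$, where $K$ bounds $K_0+|g|$ over $\mathcal C$. Thus \ref{H3} holds with a larger $L$, and $\vartheta$ is bounded and Lipschitz. Each of $f,f',\vartheta$ can be evaluated at bounded cost.

\begin{prop}\label{prop:ident}
Under \ref{H1}--\ref{H2} and with these choices, $P(t)=Y^{\bN_t}(t)$ a.s.\ for every $t$, and $\Theta(s)=\vartheta(V^{\bN_{s-}}(s))$ almost everywhere.
\end{prop}

\begin{proof}
Set
\[
p(t)=Y^{\bN_t}(t),\qquad q(s)=\Lambda^{\bN_{s-}}(s),\qquad \gamma(s,z)=Y^{\bN_{s-}\oplus(s,z)}(s)-p(s-).
\]
The measure $N$ is independent of $W$ and has finitely many atoms. We may therefore add the equations \eqref{system} between consecutive jumps, which gives
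\[
p(t)=G+\int_t^Tf\Big(q,\int_Zg(s,W,\bN_{s-},z,p_-,p_-+\gamma)\,\pi(\mathrm dz)\Big)\dd s-\int_t^Tq\dd W-\int_t^T\!\!\int_Z\gamma\,N(\mathrm ds,\mathrm dz).
\]
After compensation of $N$, this is a BSDE with jumps and a Lipschitz generator. It has a unique square-integrable solution~\cite{TL}.

By Propositions~\ref{prop:source} and~\ref{prop:bounded}, the projections and the cutoff are inactive along $(P,\Lambda,\zeta)$. Expanding $\mathsf Q,\mathsf S,\mathsf R$ shows that $f$ then equals the generator of \eqref{SREJ} plus $\int_Z\zeta\,\lambda(\mathrm dz)$. Hence $(P,\Lambda,\zeta)$ solves the same BSDE, and both assertions follow.
\end{proof}

\section{Dyadic Expansion of the Generator}\label{sec:dyadic}

We assume \ref{H3} and omit the index $\nu$. For an interval $I=[s,s']\subset[\tau(\nu),T]$ of length $h>0$, write $\Delta_IW=W(s')-W(s)$ and define
\[
V_I=(\Lambda_I,U_I)=\frac1h\EE_s\int_IV\dd u,\qquad
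\Gamma_I=(\Gamma_I^0,\Gamma_I^1)=\frac1h\EE_s\int_If(V(u))\chi_I(u)^\top\dd u,
\]
where
\[
\chi_I(u)=\big(1,\;h^{-1/2}(W(u)-W(s))\big)\in\RR^{1+d}.
\]
Thus $\Gamma_I^0$ is the first column of $\Gamma_I$, and $|\Gamma_I|\le K$. Taking conditional expectations in \eqref{system}, with and without the factor $\Delta_IW^\top$, gives the exact identities
\begin{equation}\label{identities}
Y(s)=\EE_sY(s')+h\Gamma_I^0,\qquad
\Lambda_I=h^{-1}\EE_s[Y(s')\Delta_IW^\top]+\sqrt h\,\Gamma_I^1 .
\end{equation}
We shall close these relations by expressing $\Gamma$ through the averages $V_I$.

Fix an interval $[t,r]$ of length $H$. Let $\mathcal D_i$ be its partition into $2^i$ intervals of length $h=H2^{-i}$. For $i\ge1$, draw $I'$ uniformly from $\mathcal D_i$, independently of $W$, and let $I\in\mathcal D_{i-1}$ be its parent. Put
\[
x=V_{I'}-V_I .
\]
Let $\chi$ and $\chi'$ be the values of $\chi_{[t,r]}$ at the left endpoints of $I$ and $I'$. The expectation $\EE_t$ also averages over the choice of $I'$.

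\subsection{Regularity in time}

\begin{lem}\label{lem:reg}
We have $|V|\le K$ almost everywhere and, for $i\ge1$,
\begin{equation}\label{reg}
\EE_t|x|^2\le Ki^22^{-i}.
\end{equation}
Consequently, for $i\ge0$,
\begin{equation}\label{regint}
\sum_{I\in\mathcal D_i}\EE_t\int_I|V(s)-V_I|^2\dd s\le K(i+1)^2h .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: derivative bounds.} By \eqref{stab} and Lemma~\ref{lem:std}(ii),
\begin{equation}\label{Dbound}
|\MD_k\xi|+|\MD_kU(s)|\le K\|k\|_T .
\end{equation}
Parts (i) and (iii) of that lemma give $|\MD_\alpha Y|\le K$ and $\EE_\alpha\int_\alpha^T|\MD_\alpha\Lambda|^2\dd s\le K$. In particular, $|\Lambda|\le K$, and hence $\EE_s|Y(s')-Y(s)|^2\le K(s'-s)$ for every history.

Together with \ref{H3} and the second estimate in \eqref{stab}, this yields $\EE_s|U(s')-U(s)|^2\le K(s'-s)$. Comparing $U_I$ and $U_{I'}$ with the value of $U$ at the left endpoint of $I$, we get $\EE_t|U_{I'}-U_I|^2\le Kh$. It remains to treat $\Lambda$.

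\emph{Step 2: a square-variation estimate.} Write $t_j=t+jh$ and $I_j=[t_j,t_{j+1}]$. We consider one Brownian coordinate at a time. In that coordinate, let $k_j$ be the path with $\dot k_j=h^{-1}\mathbf 1_{I_j}$. Set
\[
\Xi=\xi+\int_t^Tf(V)\dd s,\qquad a_j=\MD_{k_j}\Xi .
\]
The Clark--Ocone formula gives $\Lambda_{I_j}=\EE_{t_j}a_j$, and Step~1 gives $\EE_t|a_j|^2\le K$. We claim that, for any indices $j_1<j_1'\le j_2<j_2'\le\cdots$,
\begin{equation}\label{twovar}
\sum_p\EE_t|a_{j_p}-a_{j_p'}|^2\le K .
\end{equation}

Put $l_p=k_{j_p}-k_{j_p'}$. Then $\sum_p|l_p(s)|\le1$ for all $s$. Apply \eqref{Dbound} to $\sum_p\pm l_p$ and average over the signs to obtain
\begin{equation}\label{signs}
\sum_p\big(|\MD_{l_p}\xi|^2+|\MD_{l_p}U(s)|^2\big)\le K .
\end{equation}
By the chain rule, it now suffices to bound $\sum_p\EE_t(\int_t^T|\MD_{l_p}\Lambda|\dd s)^2$. The integrand vanishes before $t_{j_p}$. After $t_{j_p'+1}$, the pair $(\MD_{l_p}Y,\MD_{l_p}\Lambda)$ solves the differentiated BSDE. The sum of these contributions is bounded by Lemma~\ref{lem:std}(i) and \eqref{signs}.

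For the remaining interval, $\|\dot l_p\|_{L^1}=2$ and Step~1 give $\EE_t\int_t^T|\MD_{l_p}\Lambda|^2\dd s\le K$. By the Cauchy--Schwarz inequality, its contribution is at most $K(t_{j_p'+1}-t_{j_p})$. These lengths add up to at most $2T$, which proves \eqref{twovar}.

\emph{Step 3: dyadic chaining.} Decompose
\[
\Lambda_{I_{j+1}}-\Lambda_{I_j}=\EE_{t_{j+1}}(a_{j+1}-a_j)+(\EE_{t_{j+1}}-\EE_{t_j})a_j .
\]
The second moments of the first terms have sum at most $K$ by \eqref{twovar}. Let $j(p)$ be the largest multiple of $2^p$ not exceeding $j$. Then
\[
a_j=a_0+\sum_{p=0}^{i-1}(a_{j(p)}-a_{j(p+1)}).
\]
For fixed $p$, group the indices $j$ by the value of $j(p)$. In each group we take martingale differences of a single random variable. Orthogonality and \eqref{twovar} therefore give
\[
\sum_j\EE_t\big|(\EE_{t_{j+1}}-\EE_{t_j})(a_{j(p)}-a_{j(p+1)})\big|^2\le K,
\]
and the same bound holds for $a_0$. Minkowski's inequality now yields $\sum_j\EE_t|\Lambda_{I_{j+1}}-\Lambda_{I_j}|^2\le Ki^2$.

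For $I=I_{2j}\cup I_{2j+1}$, we have $\Lambda_I=\frac12(\Lambda_{I_{2j}}+\EE_{t_{2j}}\Lambda_{I_{2j+1}})$. Jensen's inequality and averaging over $I'$ prove \eqref{reg}.

Finally, the step processes with values $V_I$, $I\in\mathcal D_i$, are the orthogonal projections of $V$ onto increasing spaces whose union is dense. The left-hand side of \eqref{regint} is thus at most $KH\sum_{j>i}j^22^{-j}$.
\end{proof}

\subsection{Second-order corrections}

For $i\ge1$, define the random function
\begin{equation}\label{Psi}
\Psi(v,y)=\big[f(v+y)-f(v)-f'(v)y\big]\chi^\top+\big[f(v+y)-f(v)\big](\chi'-\chi)^\top .
\end{equation}
It satisfies $\Psi(v,0)=0$ and
\begin{equation}\label{Psider}
|\partial_v\Psi|\le K\big(|\chi||y|+|\chi'-\chi|\big),\qquad
|\partial_y\Psi|\le K\big(|\chi|(|y|\wedge1)+|\chi'-\chi|\big).
\end{equation}
We shall use the following consequence of the Gaussian tails of $\chi$:
\begin{equation}\label{weight}
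|y|\le K,\quad\EE_t|y|^2\le Ki^22^{-i}
\quad\Longrightarrow\quad
\EE_t\big(|\chi||y|+|\chi'-\chi|\big)^2\le Ki^32^{-i}.
\end{equation}
Indeed, $\EE_t|\chi'-\chi|^2\le d\,2^{-i}$, and $\EE_t[|\chi|^2\mathbf 1_{\{|\chi|^2>Ki\}}]\le K2^{-i}$ for large $K$.

\begin{prop}\label{prop:exp}
Let $\Delta_0=f(V_{[t,r]})\chi_{[t,r]}(t)^\top$, and let $\Delta_i=\EE_t\Psi(V_I,x)$ for $i\ge1$. Then
\[
\Gamma_{[t,r]}=\sum_{i\ge0}\Delta_i,\qquad |\Delta_i|\le Ki^32^{-i}\quad(i\ge1).
\]
\end{prop}

\begin{proof}
Given $I$ and the path up to its left endpoint, both $x$ and $\chi'-\chi$ have mean zero. Hence
\[
\Delta_i=\EE_t\big[f(V_{I'})\chi'^\top-f(V_I)\chi^\top\big].
\]
The partial sums telescope. They converge to $\Gamma_{[t,r]}$ by \eqref{regint} and the mean square continuity of $\chi_{[t,r]}$. By \eqref{Psider},
\[
|\Psi(V_I,x)|\le K\big(|\chi||x|+|\chi'-\chi|\big)|x|.
\]
The bound on $\Delta_i$ follows from \eqref{reg}, \eqref{weight}, and the Cauchy--Schwarz inequality.
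\end{proof}

\section{Monte Carlo Solution and Closed-Loop Approximation}\label{sec:alg}

\begin{thm}\label{thm:main}
Let $\kappa>0$ and $\varepsilon\in(0,1/2)$. There are randomized algorithms with the following properties for all data satisfying \ref{H1}--\ref{H2}. The constant $K$ depends only on $n,m,T,L,\delta,\lambda(Z)$, and $\kappa$.
\begin{enumerate}[label=\upshape(\roman*)]
\item For each $t\in[0,T]$, the first algorithm reads $\bN_t$ and finitely many values of $W$ on $[0,t]$. At expected cost at most $K\varepsilon^{-2-\kappa}$, it returns $P_\varepsilon(t)$ with
\[
\EE|P_\varepsilon(t)-P(t)|^2\le\varepsilon^2 .
\]
\item The second algorithm computes from past observations a bounded, piecewise constant gain $\Theta_\varepsilon$. It makes at most $K\varepsilon^{-1-\kappa}$ updates, each of expected cost at most $K\varepsilon^{-2-\kappa}$. For every $x_0\in\RR^n$, the feedback $u_\varepsilon=\Theta_\varepsilon X_-$ satisfies
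\[
0\le\EE J(x_0;u_\varepsilon)-\inf_uJ(x_0;u)\le\varepsilon|x_0|^2,
\]
where the outer expectation is over the random numbers of the algorithm.
\end{enumerate}
\end{thm}

We derive this from a result for the general system.

\begin{thm}\label{thm:abstract}
Let \ref{H3} hold in any fixed Brownian dimension. Suppose that $f$ and $f'$ are evaluated at unit cost, and that $\xi$ and $g$ are charged as in Section~\ref{sec:prelim}. For $\kappa>0$, $\varepsilon\in(0,1/2)$, and $t\ge\tau(\nu)$, a randomized algorithm that reads $W$ only on $[0,t]$ computes $Y^\nu(t)$ with root mean square error at most $\varepsilon$, at cost at most $K(1+|\nu|)\varepsilon^{-2-\kappa}$.
\end{thm}

The proofs are completed in Section~\ref{sec:proofs}. The algorithm recurses through the chain
\[
\Gamma\ \overset{\eqref{identities}}{\Longrightarrow}\ Y\ \overset{\text{Lemma \ref{lem:local}}}{\Longrightarrow}\ V_I\ \overset{\text{Lemma \ref{lem:scale}}}{\Longrightarrow}\ \Delta_i\ \overset{\text{Proposition \ref{prop:exp}}}{\Longrightarrow}\ \Gamma .
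\]

\subsection{Estimators and their rate constants}

Fix $\rho\in(0,1/2)$. We first work in an idealized model, which is removed in Section~\ref{sec:proofs}. In this model, it costs one unit to create an independent Brownian continuation of a path or to read one value of a path. A call to $\xi$ or $g$ with precision $\beta\ge1$ costs $\beta$ and has error at most $L\beta^{-1/2}$. The returned value may be any fixed measurable, non-anticipative approximation with this accuracy.

\begin{defn}
Let $\mathcal X$ be a function of $W$ and possibly of an independent auxiliary variable that can be sampled at bounded cost. We say that $\mathcal X$ has \emph{rate constant $c$ at time $t$} if, for every budget $\beta\ge0$, an estimator $\mathcal X[\beta]$ of cost at most $\beta$ is specified, with $\mathcal X[\beta]=0$ for $\beta<1$ and
\[
\big(\EE_t|\mathcal X[\beta]-\mathcal X|^2\big)^{1/2}\le c\,(1\vee\beta)^{-\rho}\qquad\text{a.s.}
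\]
Here $\EE_t$ also averages over all auxiliary randomness. When $\mathcal X$ is determined by the path on $[0,t]$, its estimators read the given path only on $[0,t]$.
\end{defn}

In the last case, the bound also holds conditionally on the entire given path. Every call uses fresh random numbers. An \emph{independent copy at time $t$} also uses a new auxiliary variable and a new continuation of the path after $t$.

\begin{lem}\label{lem:rules}
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\mathcal X_1,\mathcal X_2$ have rate constants $c_1,c_2$, then $a_1\mathcal X_1+a_2\mathcal X_2$ has rate constant $K(|a_1|c_1+|a_2|c_2)$. The variables $\xi$, $f(\mathcal X_1)$, and $g(s,W,\nu,z,\mathcal X_1,\mathcal X_2)$ have rate constants $K$, $K(1+c_1)$, and $K(1+c_1+c_2)$, respectively.
\item Let $\mathcal X$ be determined by the path on $[0,r]$ and have rate constant $c$ at time $r$. If $I=[s,s+h]\subset[0,r]$, then $h^{-1}\mathcal X\Delta_IW^\top$ has rate constant $Kch^{-1/2}$ at time $s$.
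\item If $\mathcal X$ has rate constant $c$ at time $t$, then $\EE_t\mathcal X$ has rate constant $Kc$. The conditional mean of its estimator with budget $\beta$ is $\EE_t(\mathcal X[\beta'])$, where $\beta'$ depends only on $\beta$ and $1\vee\beta'\ge(1\vee\beta)/K$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\beta$ below a fixed constant, return zero. The required bounds then follow from the case $\beta=0$ of the hypotheses. For larger $\beta$, parts (i) and (ii) follow by substituting estimators and data calls with budget $\beta/K$. In (ii), condition first on the path up to $r$.

For (iii), let $p$ be the largest integer with $K2^p\le\beta$. For $0\le j\le p$, average $\lceil2^{(\rho+1/2)(p-j)}\rceil$ independent copies of $\mathcal X[2^j]-\mathcal X[2^{j-1}]$, and add these averages. The cost is $O(2^p)$, hence at most $\beta$ if $K$ is large. The conditional mean is $\EE_t(\mathcal X[2^p])$. The conditional variance is at most
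\[
Kc^2\sum_{j=0}^p2^{-2\rho j}2^{-(\rho+1/2)(p-j)}\le Kc^22^{-2\rho p}.\qedhere
\]
\end{proof}

We arrange that every construction with budget $\beta$, here and below, calls its input estimators only with budgets at most $\beta/2$.

\subsection{Bias of the local averages}

Fix $T_1\le T$ and $H_0\in(0,1]$, and let $\mathcal T=[(T_1-H_0)_+,T_1]$. In this and the next subsection, we suppose that the following holds uniformly over the histories for which the variables are defined:
\begin{equation}\label{IH}
\begin{gathered}
Y^\nu(T_1)\text{ has rate constant }c_0\ge1\text{ at time }T_1;\\
\Gamma^\nu_I\text{ has rate constant }c|I|^{-1/2}\text{ at the left endpoint of each }I\subset\mathcal T .
\end{gathered}
\end{equation}
Put
\[
c_*=c_0+c\sqrt{H_0}.
\]
It is essential that the constants $K$ below do not depend on $c_0$, $c$, or $H_0$. The identity $Y(s)=\EE_sY(T_1)+(T_1-s)\Gamma^0_{[s,T_1]}$ and Lemma~\ref{lem:rules} show that
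\begin{equation}\label{Yrate}
Y^\nu(s)\text{ has rate constant }Kc_*\text{ at time }s,\qquad s\in\mathcal T .
\end{equation}
Now fix $[t,r]\subset\mathcal T$ and use the notation of Section~\ref{sec:dyadic}.

\begin{lem}\label{lem:local}
Assume \eqref{IH}, and let $i\ge0$. For $I\in\mathcal D_i$, the variable $V_I$ has rate constant $Kc_*h^{-1/2}$ at the left endpoint of $I$. The estimators can be chosen so that their biases $b_I=\EE(V_I[\beta]\mid W)-V_I$ satisfy
\begin{equation}\label{bias}
\Big(2^{-i}\sum_{I\in\mathcal D_i}\EE_t|b_I|^2\Big)^{1/2}\le K2^{-i/4}c_*h^{-1/2}(1\vee\beta)^{-\rho}.
\end{equation}
\end{lem}

\begin{proof}
Call the intervals of $\mathcal D_{\lfloor i/2\rfloor}$ \emph{blocks}. Their length is $H'=H2^{-\lfloor i/2\rfloor}$. For $I=[s,s']$, let $r'$ be the right endpoint of its block. By \eqref{identities},
\begin{equation}\label{three}
\Lambda_I=\frac1h\EE_s\big[Y(r')\Delta_IW^\top\big]+\frac{r'-s'}h\EE_s\big[\Gamma^0_{[s',r']}\Delta_IW^\top\big]+\sqrt h\,\Gamma^1_I,
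\end{equation}
where the middle term is absent if $r'=s'$. Also, $U_I$ is the conditional expectation of the integrand $g$ in \eqref{system} at a uniform time in $I$ and a mark with law $\pi$.

Estimate these four terms separately by Lemma~\ref{lem:rules}. Their rate constants are at most
\[
Kc_*h^{-1/2},\qquad Kc\sqrt{H'}\,h^{-1/2},\qquad Kc,\qquad Kc_* .
\]
Since $H\le H_0\le1$, each of the last three is at most $K2^{-i/4}c_*h^{-1/2}$. This proves the first assertion, and it proves \eqref{bias} for those three terms.

By Lemma~\ref{lem:rules}(iii), the bias of the first term of \eqref{three} is
\[
b_I'=h^{-1}\EE_s[\mathcal E\,\Delta_IW^\top],\qquad \mathcal E=\EE\big(Y(r')[\beta']\mid W\big)-Y(r').
\]
The variable $\mathcal E$ is the same for all $I$ in the block, and $|\mathcal E|\le Kc_*(1\vee\beta)^{-\rho}$. The sum of $b_I'\Delta_IW$ over the block is an orthogonal projection of $\mathcal E$, conditionally on the path up to $t$. Bessel's inequality gives
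\[
h\sum_{I\text{ in the block}}\EE_t|b_I'|^2\le\EE_t|\mathcal E|^2 .
\]
Each block contains $2^{\lceil i/2\rceil}$ intervals. Dividing by this number and averaging over the blocks proves \eqref{bias}.
\end{proof}

\subsection{Estimation of one dyadic correction}

\begin{lem}\label{lem:scale}
Assume \eqref{IH}. For $i\ge1$, the correction $\Delta_i$ has, at time $t$, the rate constant
\[
Ki^4\,2^{-(1-2\rho)i/4}\,c_*H^{-1/2}.
\]
\end{lem}

\begin{proof}
For an integer $\ell\ge0$, set $\sigma=c_*h^{-1/2}2^{-\rho\ell}$. We construct an estimator with
\begin{equation}\label{target}
\text{cost}\le Ki^22^{\ell+i/2},\qquad
\text{error}\le Ki^3\sigma2^{-3i/4}=Ki^3c_*H^{-1/2}2^{-\rho\ell-i/4},
\end{equation}
where the error is the conditional root mean square error at time $t$.

This suffices. Given $\beta$, take the largest $\ell$ allowed by the cost bound. Then $2^{-\rho\ell}\le Ki\,2^{\rho i/2}\beta^{-\rho}$, which gives the stated constant. If no $\ell$ is allowed, then $1\vee\beta\le Ki^22^{i/2}$, and the zero estimator suffices by Proposition~\ref{prop:exp}.

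If $\sigma>2^{-i/4}$, the zero estimator also satisfies \eqref{target}. We therefore assume $\sigma\le2^{-i/4}$.

\emph{Step 1: freezing the bias.} For the random intervals $I$ and $I'$, put
\[
\bar v=\EE\big(V_I[2^\ell]\mid W,I'\big),\qquad \bar v'=\EE\big(V_{I'}[2^\ell]\mid W,I'\big),\qquad \bar x=\bar v'-\bar v .
\]
Let $b=|\bar v-V_I|+|\bar v'-V_{I'}|$. Lemma~\ref{lem:local}, applied at generations $i-1$ and $i$, gives
\[
b\le K\sigma\le K,\qquad \EE_tb^2\le K\sigma^22^{-i/2}\le K2^{-i}.
\]
Thus $\bar x$ is bounded and $\EE_t|\bar x|^2\le Ki^22^{-i}$. By \eqref{weight},
\begin{equation}\label{Sigma}
\Sigma:=|\chi|(|x|+|\bar x|)+|\chi'-\chi|\quad\text{satisfies}\quad\EE_t\Sigma^2\le Ki^32^{-i}.
\end{equation}
Write $\bar\Psi=\Psi(\bar v,\bar x)$. Then \eqref{Psider} gives
\begin{equation}\label{frozen}
|\EE_t\bar\Psi-\Delta_i|\le K\EE_t[\Sigma b]\le Ki^{3/2}\sigma2^{-3i/4}.
\end{equation}
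It remains to estimate $\EE_t\bar\Psi$.

\emph{Step 2: reducing the noise.} Put $p=\ell+\lceil i/2\rceil$ and
\[
\sigma_j=\sigma2^{\rho(\ell-j)}\quad(0\le j\le\ell),\qquad
\sigma_j=\sigma2^{-(j-\ell)/2}\quad(\ell<j\le p).
\]
At level $j\le\ell$, use $V_I[2^j]$ as a preliminary estimator of $\bar v$. At level $j>\ell$, use the average of $2^{j-\ell}$ independent runs of $V_I[2^\ell]$ on the same given path. In both cases the cost is $O(2^j)$. Conditionally on $(W,I')$, the root mean square distance from $\bar v$ is at most $K\sigma_j$.

Let $v_j$ be the coordinatewise median of $2i+1$ independent preliminary estimators. Define $v_j'$ in the same way for $I'$, and put $e_j=|v_j-\bar v|+|v_j'-\bar v'|$. A median can exceed a given error only if at least $i+1$ of the estimates do. Chebyshev's inequality and a union bound therefore provide a constant $K_1$ such that
\[
\mathbb P(e_j>uK_1\sigma_j\mid W,I')\le K(2/u)^{2i+2},\qquad u>0 .
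\]
With $\eta_j=4K_1\sigma_j$, integration of this tail gives
\begin{equation}\label{tail}
\EE\big[e_j^2\mathbf 1_{\{e_j>\eta_j\}}\mid W,I'\big]\le K\sigma_j^24^{-i}.
\end{equation}

\emph{Step 3: thresholding.} Define
\[
x_j=\Big(1-\frac{\eta_j}{|v_j'-v_j|}\Big)_+(v_j'-v_j),\qquad \Psi_j=\Psi(v_j,x_j),
\]
with $x_j=0$ if $v_j'=v_j$. We always have $|x_j-\bar x|\le\eta_j+e_j$. On $\{e_j\le\eta_j\}$, we also have $|x_j|\le|\bar x|$. Change first the second argument of $\Psi$ from $x_j$ to $\bar x$, and then the first from $v_j$ to $\bar v$. Since $\bar x$ is bounded, \eqref{Psider} yields
\[
|\Psi_j-\bar\Psi|\le K\Sigma\eta_j+K(|\chi|+|\chi'|)\,e_j\mathbf 1_{\{e_j>\eta_j\}} .
\]
By \eqref{Sigma} and \eqref{tail},
\begin{equation}\label{level}
\EE_t|\Psi_j-\bar\Psi|^2\le Ki^32^{-i}\sigma_j^2 .
\end{equation}
Set $\Psi_{-1}=0$. Since $|\bar\Psi|\le K\Sigma$ and $\sigma_0\ge1$, we have $\EE_t|\Psi_j-\Psi_{j-1}|^2\le Ki^32^{-i}\sigma_j^2$ for all $0\le j\le p$.

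\emph{Step 4: multilevel averaging.} For each $0\le j\le p$, average
\[
M_j=\big\lceil2^{p-j}2^{-(1/2-\rho)(\ell-j)_+}\big\rceil
\]
independent copies at time $t$ of $\Psi_j-\Psi_{j-1}$, and add the averages. The cost is at most
\[
Ki\sum_{j=0}^pM_j2^j\le Ki^22^p .
\]
The conditional variance is at most
\[
Ki^32^{-i}\sum_{j=0}^p\frac{\sigma_j^2}{M_j}
\le Ki^32^{-i}\sigma_p^2\sum_{j=0}^p2^{-(1/2-\rho)(\ell-j)_+}
\le Ki^42^{-i}\sigma_p^2 .
\]
The conditional mean is $\EE_t\Psi_p$. Since $\sigma_p\le\sigma2^{-i/4}$, the variance bound, \eqref{frozen}, and \eqref{level} prove \eqref{target}.
\end{proof}

\begin{prop}\label{prop:ideal}
Under \ref{H3}, in the idealized model, $Y^\nu(t)$ has rate constant $K$ at time $t$, uniformly in $\nu$ and $t\in[\tau(\nu),T]$.
\end{prop}

\begin{proof}
First assume \eqref{IH}. By Lemma~\ref{lem:local} with $i=0$, the term $\Delta_0$ has rate constant $Kc_*H^{-1/2}$. Given $\beta$, estimate each $\Delta_i$ with budget $\beta/(K(i+1)^2)$ and add the results. Only $O(\log(2+\beta))$ of them are nonzero. Since
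\[
\sum_{i\ge1}i^4(i+1)^{2\rho}2^{-(1-2\rho)i/4}<\infty,
\]
Proposition~\ref{prop:exp} and Lemma~\ref{lem:scale} show that this estimator of $\Gamma_{[t,r]}$ has rate constant
\[
K_2\big(c_0+c\sqrt{H_0}\big)H^{-1/2}.
\]
Here $K_2\ge1$ is independent of $c_0,c,H_0$, and we take it large enough that $|\Gamma_I|\le K_2$ for all $I$. Choose
\[
H_0=(2K_2)^{-2},\qquad c=2K_2c_0 .
\]
The new rate constant is then at most $cH^{-1/2}$, which reproduces the second line of \eqref{IH}.

Now assume only the first line of \eqref{IH}, and use this construction as a recursive definition of $\Gamma_I^\nu[\beta]$. For $\beta<1$, the zero estimator has the required error. For larger $\beta$, the construction and its analysis use estimators of $\Gamma$ only with budgets at most $\beta/2$. Induction over the ranges $\beta<2^j$ proves the second line of \eqref{IH}, simultaneously for all intervals and histories.

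By \eqref{Yrate}, $Y^\nu$ has rate constant $Kc_0$ on $\mathcal T$. Start at $T_1=T$, where $Y^\nu(T)=\xi$, and repeat the argument backward $\lceil T/H_0\rceil$ times. The length $H_0$ is the same at every step.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:abstract} and~\ref{thm:main}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Run the estimator of Proposition~\ref{prop:ideal} with a total budget $\beta_0\ge2$. Answer each data call of precision $\beta$ at time $s$ by evaluating the data on the polygonal interpolation of the path with
\[
M=\lceil K_3\beta\log\beta_0\rceil
\]
equal steps on $[0,s]$. Project the final output onto the ball of radius $L(1+T)$.

\emph{Accuracy.} All branching times, evaluation times, marks, and budgets are chosen independently of the Brownian paths. Each path used in a data call therefore has the Wiener law. By the maximal inequality for Brownian bridges, its interpolation error exceeds $\beta^{-1/2}$ with probability at most
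\[
2dM\exp\big(-2M/(dT\beta)\big)\le K\beta_0^{-3},
\]
if $K_3$ is large enough.

Define an idealized call to return the polygonal value when the interpolation error is at most $\beta^{-1/2}$, and the exact value otherwise. Such calls are allowed in Proposition~\ref{prop:ideal}. There are at most $\beta_0$ calls, so the actual and idealized runs agree with probability at least $1-K\beta_0^{-2}$. The output is bounded. Its root mean square error is therefore at most $K\beta_0^{-\rho}$.

\emph{Cost.} Draw the times and marks first. They determine a tree of Brownian continuations. Since budgets halve along recursive calls, each path consists of $O(\log\beta_0)$ branches, and each history has length $|\nu|+O(\log\beta_0)$. In total, path values are needed at $O(\beta_0\log\beta_0)$ points.

Assign these points to their branches and sort them. Read the values on the observed branch, and generate the others from independent normal increments. Then evaluate the estimator. The total cost is at most $K(1+|\nu|)\beta_0\log^2\beta_0$. Choosing $\rho\in(1/(2+\kappa),1/2)$ and $\beta_0=K\varepsilon^{-1/\rho}$ completes the proof.
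\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:abstract} with $\nu=\bN_t$ and use Proposition~\ref{prop:ident}. This history is independent of $W$, and $\EE|\bN_t|\le\lambda(Z)T$.

(ii) We may assume $\kappa\le1$. Divide $[0,T]$ into intervals of length $h=T2^{-i}\le1/2$, with $i\ge1$. At the start of an interval $I=[s,s']$, put $\nu=\bN_s$ and estimate
\[
\big(h^{-1}\EE_s[Y^\nu(s')\Delta_IW^\top],\;U_I^\nu\big).
\]
By Proposition~\ref{prop:ideal} and Lemma~\ref{lem:rules}, this vector has rate constant $Kh^{-1/2}$. By \eqref{identities}, it is within $K\sqrt h$ of $V_I^\nu$. The budget $h^{-1/\rho}$ thus gives an estimator $\widetilde V_I$ of $V_I^\nu$ with mean square error at most $Kh$ in the idealized model.

Implement it as in the preceding proof, and set $\Theta_\varepsilon=\vartheta(\widetilde V_I)$ on $(s,s']$. As $\vartheta$ is bounded and Lipschitz, the implemented estimator satisfies
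\[
\EE|\vartheta(\widetilde V_I)-\vartheta(V_I^\nu)|^2\le Kh .
\]
Its expected cost is at most $Kh^{-1/\rho}\log^2(1/h)$.

The intervals that contain a jump have expected total length $O(h)$. Given $N$, the others form at most $1+|\bN_T|$ runs on which the history is constant. Each run is a union of at most $2(i+1)$ dyadic subintervals of $[0,T]$. Apply \eqref{regint} to each of these subintervals. With Proposition~\ref{prop:ident}, we obtain
\begin{equation}\label{gainerror}
\EE\int_0^T|\Theta_\varepsilon-\Theta|^2\dd s\le Ki^3h .
\end{equation}

Given the random numbers of the algorithm, $\Theta_\varepsilon$ is bounded and predictable. Hence $u_\varepsilon$ is admissible, and $\EE\sup_s|X(s)|^{2q}\le K|x_0|^{2q}$ for every fixed $q>1$. The processes $\Theta$ and $\widehat R$ are also bounded. Identity \eqref{square}, H\"older's inequality, and \eqref{gainerror} give
\[
0\le\EE J(x_0;u_\varepsilon)-\langle P(0)x_0,x_0\rangle\le K(i^3h)^{1-1/q}|x_0|^2 .
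\]
Choose $q$ with $(1+\kappa/4)(1-1/q)>1$, and choose $\rho<1/2$ with $(1+\kappa/4)/\rho<2+\kappa$. Taking $h$ comparable to a sufficiently small constant multiple of $\varepsilon^{1+\kappa/4}$ proves all three bounds.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

The following bound counts only evaluations of the coefficients. It allows adaptive evaluations at arbitrary continuous paths.

\begin{prop}\label{prop:lower}
Suppose that a randomized algorithm computes $P(0)$ with root mean square error at most $\varepsilon$ for all data in $\mathcal C$, using at most $M$ evaluations in expectation. For all sufficiently small $\varepsilon$,
\[
M\ge K^{-1}\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-3}.
\]
\end{prop}

\begin{proof}
Put $M'=M\vee1$, and choose an integer $k$ with $2M'\le2^k<4M'$. For a path $w$, let $w_j=w(jT/k)-w((j-1)T/k)$ and
\[
\mu(w)=1\wedge\tfrac12\min_{1\le j\le k}|w_j| .
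\]
For a table $a:\{-1,1\}^k\to\{-1,1\}$, define
\[
\varphi_a(w)=a(\operatorname{sgn}w_1,\dots,\operatorname{sgn}w_k)\,\mu(w).
\]
The function $\mu$ is $1$-Lipschitz and vanishes where a sign changes. Thus $\varphi_a$ is $1$-Lipschitz and bounded by one.

Let $G_{11}=\varphi_a(W)$ and $R=\delta I_m$. Let all other entries of $G$ and all other coefficients vanish. These data belong to $\mathcal C$. The signs and absolute values of the Brownian increments are independent, so
\[
P_{11}(0)=\bar\mu\,2^{-k}\sum_{e\in\{-1,1\}^k}a(e),\qquad \bar\mu=\EE\mu(W).
\]
A union bound shows that all $k$ increments exceed $\frac12\sqrt T\,k^{-3/2}$ in absolute value with probability at least $1/2$. Hence $\bar\mu\ge K^{-1}k^{-3/2}$.

Choose the table uniformly at random. Each evaluation reveals at most one entry. Given the answers and the random numbers of the algorithm, the unrevealed entries remain independent signs. Their expected number is at least $2^k-M'$. Averaging the conditional variance of $P_{11}(0)$ gives
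\[
\varepsilon^2\ge\bar\mu^2\,4^{-k}(2^k-M')\ge\frac1{KM'\log^3(4M')},
\]
which implies the assertion.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under \ref{H1}--\ref{H2}, the SRE-J has complexity exponent $2$, the same as the expectation of a Lipschitz functional of Brownian motion. The optimal feedback can be approximated at polynomial cost. The algorithm never inverts a state flow, so singular jump matrices need no special treatment. We took $W$ one-dimensional in Theorem~\ref{thm:main} to match the existence theorem of~\cite{DWXZ}; Theorem~\ref{thm:abstract} has no such restriction.

The result is asymptotic, and the constants produced by the proof are large. We do not prove that they can be made polynomial in $n$ and $m$, or that $\varepsilon^{-\kappa}$ can be replaced by a power of $\log(1/\varepsilon)$. Assumption \ref{H1} also excludes coefficients with pointwise delays and those that are only H\"older continuous in the path. The exponent for these larger classes remains open.

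\end{document}
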